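# Ballistic Convergence of Hit-and-Run without Convexity and a Sharp Rate for Random Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hit-and-Run converges ballistically on bivariate Gaussians, and faster than diffusively on certain other Gaussians. We ask which targets share these rates, and show that an upper bound on the Hessian of the potential suffices. Under this assumption alone, the Dirichlet form of Hit-and-Run dominates an explicit function of the Langevin generator, up to an absolute constant. The function is optimal in every dimension. In the plane it behaves like a square root, so the speed-up persists for multimodal and heavy-tailed targets. Among all targets with a given Hessian bound and Poincaré constant, a Gaussian is the slowest up to an absolute factor. For exact line search in random directions, the analogous comparison holds with constant one and gives the worst-case one-step rate under the Polyak–Łojasiewicz inequality.

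## 1 Introduction

Hit-and-Run samples from a density $\mu\propto e^{-U}$ on $\mathbb R^d$ by drawing a uniformly random line through the current state and resampling the state along that line. It goes back to Turchin [15] and Smith [12]. Since it has no step size, it crosses a long, narrow region in one move whenever the line is well aligned. Chen and Schmeiser [5] observed the resulting advantage over the Gibbs sampler in experiments.

Bou-Rabee, Eberle and Oberdörster [4] quantified this advantage for Gaussian targets $\mathcal N(0,\mathcal C)$. They proved Wasserstein contraction at the rate
$$\rho=\frac12\inf_{|\zeta|=1}\mathbb E\Big(\zeta\cdot\frac{\mathcal C^{-1/2}v}{|\mathcal C^{-1/2}v|}\Big)^2,\qquad v\sim\mathrm{Unif}(\mathbb S^{d-1}).$$
For condition number $\kappa$ and one low mode, $\rho$ has order $\kappa^{-1/2}$ in dimension two, $\kappa^{-1}\log\kappa$ in dimension three, and $\kappa^{-1}$ in dimension four. Their coupling uses the fact that Gaussian updates are affine in the state.

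The general bounds for smooth non-Gaussian targets are diffusive. Ascolani, Lavenant and Zanella [3] proved entropy contraction at rate $(d\kappa)^{-1}$ under strong convexity. Goyal, Deligiannidis and Kantas [6] treated the Gibbs sampler under a Poincaré inequality. Under a Poincaré inequality and a Lipschitz gradient, Andrieu and Power [2] obtained a spectral gap of order $(d\kappa)^{-1}$ for random walk Metropolis, where $\kappa$ is the product of the two constants. This passes to Hit-and-Run by a comparison of Rudolf and Ullrich [11]. For convex bodies, the bounds of Lovász [10] and of Kook and Vempala [9] are also diffusive, although Smith's minorization [12] gives a ballistic rate in the plane.

It is natural to suspect that the speed-up needs a straight valley for the line to follow. Does it survive when the valley bends, branches, or is interrupted by barriers? We show that it does.

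**Main result for Hit-and-Run.** Let $d\ge2$, and let $B$ be a symmetric matrix with eigenvalues $L_1\ge\dots\ge L_d>0$. Our assumption on $U:\mathbb R^d\to\mathbb R$ is that
$$x\mapsto\tfrac12\,x\cdot Bx-U(x)\quad\text{is convex.}\tag{H}$$
For smooth $U$ this means $\nabla^2U\preceq B$. No lower bound on the Hessian is required. For example, every mixture of translates of $\mathcal N(0,B^{-1})$ satisfies (H). Define
$$T=\frac{v_d^2}{L_1v_1^2+\dots+L_{d-1}v_{d-1}^2},\qquad \Phi(s)=\mathbb E\,\frac{sT}{1+sT},\qquad v\sim\mathrm{Unif}(\mathbb S^{d-1}).$$

Let $\pi$ be the Hit-and-Run kernel and $\mathcal L=\Delta-\nabla U\cdot\nabla$ the Langevin generator. Theorem 1 states that
$$I-\pi\ \succeq\ c\,\Phi(-\mathcal L)\qquad\text{on }L^2(\mu),$$
with $c>0$ independent of $U$, $B$ and $d$. In terms of Dirichlet forms, one step is thus worth a constant fraction of a Langevin run whose duration is exponential with random mean $T$. The variable $T$ has infinite expectation exactly when $d\le3$. In the plane, the inequality reads
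$$I-\pi\ \succeq\ c\,\frac{\sqrt{-\mathcal L}}{\sqrt{L_1}+\sqrt{-\mathcal L}}.$$

In particular, the Poincaré inequality
$$m\operatorname{Var}_\mu(h)\le\int|\nabla h|^2\,d\mu\tag{P}$$
implies that Hit-and-Run has spectral gap at least $c\,\Phi(m)$. For $m\le L_d$, the number $\Phi(m)$ equals $2\rho$ for the Gaussian with precision $\operatorname{diag}(L_1,\dots,L_{d-1},m)$. The Gaussian rates of [4] are therefore the worst-case rates over all targets satisfying (H) and (P), see Table 1.

| $d$ | $B$ | Spectral gap $\gtrsim$ | Speed of mixing |
|---|---|---|---|
| $2$ | $LI$ | $\kappa^{-1/2}$ | ballistic |
| any | $\operatorname{diag}(L,L',\dots,L')$ with $L'\asymp m$ | $(d+\sqrt{d\kappa})^{-1}$ | ballistic |
| $3$ | $LI$ | $\kappa^{-1}\log(2\kappa)$ | superdiffusive |
| $\ge4$ | $LI$ | $(d\kappa)^{-1}$ | diffusive |

*Table 1: Rates under (H) and (P), with $\kappa=L/m\ge1$. The first three rows improve on the diffusive order. The last recovers it from a one-sided Hessian bound.*

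The closest earlier argument is that of [2], which compares a Markov chain with one resolvent of $\mathcal L$. Here we compare with resolvents at all relevant scales, including scales far beyond the typical step length, and show that their contributions add up.

**Main result for random pursuit.** Replacing sampling along the line by minimization gives *random pursuit*, a nonlinear extension of the coordinate-free Kaczmarz algorithm of [4]. For strongly convex objectives, Stich, Müller and Gärtner proved the rate $m/(dL_1)$ in [13] and refined it in terms of traces in [14]. Theorem 3 shows that, under (H), one step does at least as well in distribution as the Moreau envelope with the same random parameter $T$. Under the Polyak–Łojasiewicz inequality with constant $m$, the worst-case one-step rate is exactly $\Phi(m)$.

**General smoothing lemma for two-point bounds.** The following lemma turns information about jumps into information about gradients. Its hypothesis is a fixed-scale version of Hajłasz's pointwise inequality [7]. Chaining and minimizing over curves are standard devices in analysis on metric spaces [8].

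**Lemma 1.** *Let $f:\mathbb R^d\to\mathbb R$ be bounded and Lipschitz, let $g\ge0$ be bounded and Borel, and let $r>0$. Suppose that*
$$|f(x)-f(x')|\le g(x)+g(x')\qquad\text{whenever }|x-x'|\le r.\tag{1}$$
*Then there is a bounded Lipschitz function $h$ with $|f-h|\le g$ and $|\nabla h|\le12g/r$ almost everywhere.*

*Proof.* Choose $N\ge\operatorname{Lip}(f)$ with $Nr/4\ge\sup g$, and set $\tilde g(x)=\inf_y\{g(y)+N|x-y|\}$. This function is Lipschitz, satisfies $0\le\tilde g\le g$, and is unchanged if the infimum is restricted to $|y-x|\le r/4$. By the triangle inequality, (1) holds with $\tilde g$ in place of $g$ whenever $|x-x'|\le r/2$.

For every polygonal path $\Gamma$ from $y$ to $x$, we claim that
$$f(x)-f(y)\le\tilde g(x)+\tilde g(y)+\frac{12}r\int_\Gamma\tilde g.\tag{2}$$
This is immediate if $\Gamma$ has length at most $r/2$. Otherwise, cut $\Gamma$ into arcs with lengths in $[r/6,r/4]$, and let $y_j$ minimize $\tilde g$ on the $j$-th arc. Consecutive points of $y,y_1,y_2,\dots,x$ are within distance $r/2$, and $\sum_j\tilde g(y_j)\le(6/r)\int_\Gamma\tilde g$. Summing the two-point bounds gives (2).

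Now define
$$h(x)=\inf\Big\{f(y)+\tilde g(y)+\frac{12}r\int_\Gamma\tilde g\Big\},$$
with the infimum over all $y$ and all polygonal paths $\Gamma$ from $y$ to $x$. The constant path gives $h\le f+\tilde g$, and (2) gives $h\ge f-\tilde g$. Appending a segment to a path shows that $|h(x)-h(x')|\le(12/r)\int_{[x,x']}\tilde g$. The gradient bound follows from the continuity of $\tilde g$. ∎

**Organization of paper.** Section 2 sets up the two quadratic forms to be compared. Sections 3.1 and 3.2 state the comparison and prove its optimality. Section 3.3 evaluates the rates, and Section 3.4 derives mixing bounds. Section 3.5 contains the main estimate and completes the proof of the comparison. Section 4 treats random pursuit.

## 2 The Hit-and-Run sampler and the Langevin resolvent

Let $\mu\propto e^{-U}$ be a probability density satisfying (H). We write $\mu$ also for the measure, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. The standard Gaussian measure on $\mathbb R^k$ is $\gamma_k$, and $a_{d-1}$ is the area of $\mathbb S^{d-1}$. After a rotation, $B=\operatorname{diag}(L_1,\dots,L_d)$.

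By (H), $U$ is continuous and $U(x+\xi)+U(x-\xi)\le2U(x)+\xi\cdot B\xi$. Hence
$$\tfrac12\big(\mu(x+\xi)+\mu(x-\xi)\big)\ge e^{-\xi\cdot B\xi/2}\mu(x).\tag{3}$$
This symmetrization is also behind the Metropolis acceptance bounds of [1]. Integrating (3) over $x$ in a line and $\xi$ orthogonal to it shows that $\mu$ has a finite integral along every line.

For $\zeta\ne0$, let
$$P_\zeta f(x)=\frac{\int f(x+\theta\zeta)\,\mu(x+\theta\zeta)\,d\theta}{\int\mu(x+\theta\zeta)\,d\theta}.$$
This is a conditional expectation, and so an orthogonal projection in $L^2(\mu)$. The Hit-and-Run operator is $\pi=\int P_\zeta\,\gamma_d(d\zeta)$, which gives $0\preceq\pi\preceq I$. By polar coordinates,
$$\pi(x,dy)=\frac{2\,\mu(dy)}{a_{d-1}\,|y-x|^{d-1}\int\mu(x+\theta v)\,d\theta},\qquad v=\frac{y-x}{|y-x|}.\tag{4}$$

Given $f$, define the residual $F(x,\zeta)=|f(x)-P_\zeta f(x)|$, with $F(x,0)=0$. It depends on $\zeta$ only through $\operatorname{span}(\zeta)$. The Dirichlet form of Hit-and-Run is
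$$\mathcal E(f)=\langle f,(I-\pi)f\rangle=\int\|F(\cdot,\zeta)\|^2\,\gamma_d(d\zeta).\tag{5}$$
Since $P_\zeta f$ is constant on lines with direction $\zeta$,
$$|f(z)-f(z')|\le F(z,z'-z)+F(z',z-z').\tag{6}$$

We define $-\mathcal L$ as the self-adjoint operator associated with the closure of the form $\|\nabla h\|^2$ on $C_c^\infty$. The form domain $H^1(\mu)$ contains all bounded Lipschitz functions. By the spectral theorem, as in [2, Remark 3],
$$K_t(f):=\Big\langle f,\frac{-t\mathcal L}{I-t\mathcal L}f\Big\rangle=\min_{h\in H^1(\mu)}\big\{\|f-h\|^2+t\|\nabla h\|^2\big\}.\tag{7}$$
The ratio $K_t(f)/t$ is nonincreasing in $t$, and $\langle f,\Phi(-\mathcal L)f\rangle=\mathbb E\,K_T(f)$.

## 3 Hit-and-Run under an upper Hessian bound

### 3.1 Dirichlet form of Hit-and-Run: Lower bound

**Theorem 1.** *There is an absolute constant $c\in(0,1)$ such that, for every $d\ge2$ and every target satisfying (H),*
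$$\mathcal E(f)\ge c\,\langle f,\Phi(-\mathcal L)f\rangle\qquad\text{for all }f\in L^2(\mu).$$
*If (P) also holds, then Hit-and-Run has spectral gap at least $c\,\Phi(m)$.*

The proof, given in Section 3.5, yields $c=10^{-20}$. We have not tried to optimize this value.

The idea is to join two points at distance at most $\sqrt t$ by three random line segments and to apply (6) to each. The directions of these segments cannot concentrate on a set of measure much smaller than
$$q(t)=\prod_{i=1}^{d-1}(1+tL_i)^{-1/2}.$$
Lemma 1 then bounds $K_t(f)$ by quantiles of the squared residual at a level proportional to $q(t)$. Integrating quantiles over all levels recovers the mean (5), so the scales can be added without loss.

Only scales up to $t_*$ are needed, where
$$t_*=\infty\quad\text{if }d\le3,\qquad t_*=\frac5{L_3+\dots+L_{d-1}}\quad\text{if }d\ge4.$$

**Lemma 2.** *For all $t>0$, $\mathbb P(T>t)\le q(t)$. If $d\ge4$, then $\mathbb E(T-t_*)_+\le4t_*q(t_*)$.*

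*Proof.* In the definition of $T$, we may replace $v$ by $\zeta\sim\gamma_d$. Since $\mathbb P(|\zeta_d|>y)\le e^{-y^2/2}$,
$$\mathbb P(T>t)\le\mathbb E\exp\Big(-\frac t2\sum_{i<d}L_i\zeta_i^2\Big)=q(t).$$
Let $d\ge4$ and $S=L_3+\dots+L_{d-1}\ge L_3$. For $t\ge t_*$, we have $tS\ge5$ and
$$-\frac{2tq'(t)}{q(t)}=\sum_{i<d}\frac{tL_i}{1+tL_i}\ge\frac{2tL_3+tS}{1+tL_3}\ge2+\frac{tS-2}{tS+1}\ge\frac52.$$
Thus $q(t)\le q(t_*)(t_*/t)^{5/4}$. Integrating over $t\ge t_*$ gives the second claim. ∎

### 3.2 Dirichlet form of Hit-and-Run: Upper bound

Gaussian targets show that Theorem 1 is optimal up to an absolute factor, both for the gap and at every point of the spectrum.

**Lemma 3.** *For $0<m\le L_d$, the centered Gaussian with precision $\operatorname{diag}(L_1,\dots,L_{d-1},m)$ satisfies (H) and (P), and its Hit-and-Run gap is at most $\Phi(m)$. Moreover, if a Borel function $\Psi\ge0$ satisfies $I-\pi\succeq\Psi(-\mathcal L)$ for all these targets, then $\Psi\le2\Phi$ on $(0,\infty)$.*

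*Proof.* Conditions (H) and (P) are standard for this Gaussian. Let $f_j$ be the normalized Hermite polynomial of degree $j$ in $\sqrt m\,x_d$, so that $-\mathcal Lf_j=jmf_j$.

In whitened coordinates, a step in direction $v$ resamples the component along a unit vector whose last coordinate has square $mT/(1+mT)$. In stationarity and given $v$, the values of $\sqrt m\,x_d$ before and after the step are therefore jointly Gaussian with correlation $(1+mT)^{-1}$. Consequently,
$$\mathcal E(f_j)=1-\mathbb E(1+mT)^{-j}.$$
For $j=1$ this equals $\Phi(m)$. Given $s>0$, choose $j$ with $m=s/j\le L_d$. Then
$$\Psi(s)\le\mathcal E(f_j)\le\mathbb E\min(1,sT)\le2\Phi(s).\qquad∎$$

### 3.3 Discussion of the rates of Hit-and-Run

We now verify Table 1. The first two integrals below are the Gaussian computations of [4].

**Bivariate case.** For $B=LI$,
$$\Phi(s)=\frac2\pi\int_0^{\pi/2}\frac{d\alpha}{1+(L/s)\tan^2\alpha}=\frac{\sqrt s}{\sqrt L+\sqrt s}.$$
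Hence the gap is at least $c/(1+\sqrt\kappa)$.

**Three dimensions.** Here $|v_3|$ is uniform on $[0,1]$. For $B=LI$,
$$\Phi(m)=\int_0^1\frac{u^2\,du}{u^2+\kappa(1-u^2)}\asymp\frac{\log(2\kappa)}\kappa.$$
Every dyadic range of $T$ between $1/L$ and $1/m$ contributes the same order $\kappa^{-1}$. A comparison with a single resolvent would therefore miss the logarithm.

**Four or more dimensions.** For $B=LI$,
$$\frac1{d\kappa}=\frac{\mathbb Ev_d^2}\kappa\le\Phi(m)\le m\,\mathbb ET=\frac1{(d-3)\kappa}.$$

**Any dimension: One high mode.** Let $B=\operatorname{diag}(L,L',\dots,L')$ with $m\le L'\le L$, and put $y=\min(1,\sqrt{dL'/L})$. For $\zeta\sim\gamma_d$, the event
$$|\zeta_1|\le y,\qquad|\zeta_d|\ge1,\qquad\sum_{i\ge2}\zeta_i^2\le10d$$
has probability at least $y/10$. On this event, $mT/(1+mT)\ge m/(11dL')$. Therefore
$$\Phi(m)\ge\frac1{110}\cdot\frac m{dL'+\sqrt{dLL'}}.$$
Thus one stiff direction costs only the square root of its stiffness, in every dimension.

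### 3.4 Mixing of Hit-and-Run

Theorem 1 gives a mixing time bound from every starting point. It also applies to targets without a spectral gap. Let $\tau_{\rm mix}(\varepsilon,x)$ be the least $n$ with $\mathsf{TV}(\delta_x\pi^n,\mu)\le\varepsilon$, and let
$$\beta(t)=\sup_{|f|\le1}\operatorname{Var}_\mu(e^{t\mathcal L}f).$$

**Theorem 2.** *Assume (H).*

*(i) If (P) holds, then for all $x\in\mathbb R^d$ and $\varepsilon\in(0,1)$,*
$$\tau_{\rm mix}(\varepsilon,x)\le2+\frac1{2c\,\Phi(m)}\log\frac{(4L_1)^{d/2}}{a_{d-1}\,\varepsilon^{d+1}\mu(x)}.$$

*(ii) For all $|f|\le1$, $n\in\mathbb N$ and $t>0$,*
$$\operatorname{Var}_\mu(\pi^nf)\le e^{-cn\Phi(1/t)}+e^2\beta(t).$$

For example, suppose that $d=2$ and $\beta(t)=O(t^{-\alpha})$. Taking $t$ to be a small multiple of $(n/\log n)^2$ in (ii) gives the bound $O((n/\log n)^{-2\alpha})$. Up to logarithms, Hit-and-Run doubles the exponent of polynomial convergence.

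*Proof.* (i) By (3), $\int\mu(x+\theta v)\,d\theta\ge\mu(x)\sqrt{2\pi/L_1}$ for all $x$ and all unit vectors $v$. In particular, every conditional density on a line is at most $\sqrt{L_1/2\pi}$. The first step thus has length at most $\varepsilon/(2\sqrt{L_1})$ with probability at most $\varepsilon/2$. Conditioned on a longer step, by (4), the new state has $\mu$-density at most
$$W=\frac{(4L_1)^{d/2}}{a_{d-1}\,\varepsilon^{d-1}\mu(x)}.$$
Since $\pi\succeq0$, the spectral gap gives
$$\mathsf{TV}(\delta_x\pi^{n+1},\mu)\le\frac\varepsilon2+\frac12\sqrt W\,e^{-cn\Phi(m)},$$
which proves (i).

(ii) For $|f|\le1$, the spectral measure of $-\mathcal L$ at $f-\mu(f)$ gives mass at most $e^2\beta(t)$ to $[0,1/t]$. Hence Theorem 1 implies
$$\mathcal E(f)\ge c\,\Phi(1/t)\big(\operatorname{Var}_\mu f-e^2\beta(t)\big).$$
Since $\pi^2\preceq\pi$, we have $\operatorname{Var}_\mu(\pi f)\le\operatorname{Var}_\mu f-\mathcal E(f)$. Therefore
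$$\operatorname{Var}_\mu(\pi f)-e^2\beta(t)\le\big(1-c\,\Phi(1/t)\big)\big(\operatorname{Var}_\mu f-e^2\beta(t)\big).$$
This inequality can be iterated because $|\pi f|\le1$. ∎

### 3.5 Resolvent bounds from quantiles of the residual

In the following estimate, the same function $Q$ serves for all scales $t$.

**Lemma 4.** *There are absolute constants $C_1>0$ and $\epsilon\in(0,1)$ with the following property. Under (H), for every bounded Lipschitz $f$ there is a nonincreasing function $Q:(0,1)\to[0,\infty)$ such that*
$$\int_0^1Q(\delta)\,d\delta=2\mathcal E(f),\qquad K_t(f)\le C_1\,Q(\epsilon q(t))\quad\text{for all finite }t\in(0,t_*].$$

*Proof.* Let $k=d$ if $d\le3$, and $k=2$ if $d\ge4$. Write vectors as $(u,w)\in\mathbb R^k\times\mathbb R^{d-k}$. For $d\le3$, the component $w$ is absent.

*Step 1: The function $Q$.* For a bounded Borel function $\varphi\ge0$ on $\mathbb R^k$, define the upper quantile
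$$\varphi^*_\delta=\min\{y\ge0:\gamma_k(\varphi>y)\le\delta\}.$$
It is nonincreasing in $\delta$. For $\delta$ uniform on $(0,1)$, it has the law of $\varphi$ under $\gamma_k$.

Let $F^*_\delta(x,w)$ be the upper quantile of $u\mapsto F(x,(u,w))$. It is jointly measurable by Fubini's theorem. Let $D^*_\delta$ be the upper quantile of
$$D(u)=\int\|F(\cdot,(u,w))\|^2\,\gamma_{d-k}(dw),$$
and set
$$Q(\delta)=D^*_\delta+\int\|F^*_\delta(\cdot,w)\|^2\,\gamma_{d-k}(dw).$$
By (5), each of the two terms integrates to $\mathcal E(f)$.

*Step 2: A random displacement.* Fix a finite $t\le t_*$. Put $r=\sqrt t$ and $\ell_i=(1+tL_i)^{-1/2}$. Let $\eta=(u,w)$, where $u$ is uniform on the box $\prod_{i\le k}[-\ell_i,\ell_i]$ and $w\sim\gamma_{d-k}$ is independent of $u$. We need two properties of $\eta$.

First, with constant probability the displacement $r\eta$ does not lower the density much. Set $\chi(x,z)=\mathbf 1\{\mu(x)\le e^{11}\mu(z)\}$. For $d\ge4$, the choice of $t_*$ and $L_d\le L_3$ give $t\sum_{i\ge3}L_i\le10$. Thus, in every dimension,
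$$\mathbb E[t\,\eta\cdot B\eta]=\frac13\sum_{i\le k}tL_i\ell_i^2+t\sum_{i>k}L_i\le11.$$
So $t\,\eta\cdot B\eta\le22$ with probability at least $1/2$. On this event, (3) shows that at least one of $\chi(x,x\pm r\eta)$ equals one. By the symmetry of $\eta$,
$$\mathbb P\big(\chi(x,x+r\eta)=1\big)\ge\frac14\qquad\text{for every }x.\tag{8}$$
Also, for fixed $\xi$ and Borel $\psi\ge0$, a change of variables gives
$$\int\chi(x,x+\xi)\,\psi(x+\xi)\,\mu(dx)\le e^{11}\int\psi\,d\mu.\tag{9}$$

Second, shifts of $u$ rarely hit a small set of directions. Let $S\subset\mathbb R^k$ be Borel, and assume that $S$ is a cone if $d\le3$. For $|b|_\infty\le2$ and $\lambda\in[2^{-1/2},1]$, we claim that
$$\mathbb P\big(\lambda(b+u)\in S\big)\le C_0\,\frac{\gamma_k(S)}{q(t)},\qquad C_0=\pi e^9.\tag{10}$$
If $d\ge4$, then $\lambda(b+u)$ lies in $[-3,3]^2$ and has density at most $1/(2\ell_1\ell_2)\le1/(2q(t))$. On that square, the density of $\gamma_2$ is at least $e^{-9}/(2\pi)$, which gives (10).

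If $d\le3$, the shifted box lies in the ball of radius $3\sqrt d$ about the origin and has diameter at most $2\sqrt d\,\ell_d$. By polar coordinates, its intersection with the cone $S$ has volume at most
$$a_{d-1}\gamma_d(S)\,(3\sqrt d)^{d-1}\,2\sqrt d\,\ell_d.$$
The box has volume $2^d\ell_d\,q(t)$. The ratio is at most $147\gamma_d(S)/q(t)$, which again gives (10).

*Step 3: The function $g$.* Put $\epsilon=1/(200C_0)$ and $\delta=\epsilon q(t)$. Let $\eta'=(u',w')$ be an independent copy of $\eta$. With $z=x+r\eta$, define bounded functions $g_1,g_2\ge0$ by
$$g_1(x)^2=\mathbb E\Big[\chi(x,z)\,\mathbf 1\{D(u)\le D^*_\delta\}\,\big(f(x)-f(z)\big)^2\Big],$$
$$g_2(x)^2=\mathbb E\Big[\chi(x,z)\,F^*_\delta\Big(z,\frac{w'-w}{\sqrt2}\Big)^2\Big].$$
By (6), $(f(x)-f(z))^2\le2F(x,\eta)^2+2F(z,\eta)^2$. Integrate in $x$ for fixed $\eta$ using (9), and then average over $w$. This gives
$$\|g_1\|^2\le(2+2e^{11})\,\mathbb E\big[\mathbf 1\{D(u)\le D^*_\delta\}D(u)\big]\le4e^{11}D^*_\delta.$$
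Since $(w'-w)/\sqrt2\sim\gamma_{d-k}$, (9) also gives
$$\|g_2\|^2\le e^{11}\int\|F^*_\delta(\cdot,w)\|^2\,\gamma_{d-k}(dw).$$
Hence $g=100(g_1+g_2)$ satisfies
$$\|g\|^2\le8\cdot10^4e^{11}\,Q(\delta).\tag{11}$$

*Step 4: The two-point bound.* We show that $g$ satisfies (1). Fix $x,x'$ with $|x-x'|\le r$, and write $a=(a_u,a_w)=(x'-x)/r$. Set
$$z=x+r\eta,\qquad z'=x'+r\eta',\qquad\zeta=(\zeta_u,\zeta_w)=\frac{z'-z}{r\sqrt2}=\frac{a+\eta'-\eta}{\sqrt2}.$$
Consider the following four bad events attached to $x$.

1. $D(u)>D^*_\delta$. By (10) with $b=0$ and $\lambda=1$, its probability is at most $1/200$.

2. $\chi(x,z)\,\mathbf 1\{D(u)\le D^*_\delta\}\,|f(x)-f(z)|>100g_1(x)$. By Markov's inequality, its probability is at most $10^{-4}$.

3. $F(z,\zeta)>F^*_\delta(z,\zeta_w)$. Condition on $(u,w,w')$, which fixes $z$ and $\zeta_w$. The event then requires $\zeta_u=(a_u-u+u')/\sqrt2$ to lie in a fixed set of $\gamma_k$-measure at most $\delta$. By (10) applied to $u'$, its probability is at most $1/200$.

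4. $\chi(x,z)\,F^*_\delta(z,\zeta_w)>100g_2(x)$. With $a_w$ replaced by zero, Markov's inequality bounds its probability by $10^{-4}$. The law of $(u,w,w'+a_w)$ has a density with respect to that of $(u,w,w')$, with $L^2$ norm $e^{|a_w|^2/2}\le\sqrt e$. By Cauchy–Schwarz, the probability is at most $\sqrt e/100$.

For $d\le3$, the sets used in events 1 and 3 are cones, as (10) requires, because $F$ is invariant under scaling of its second argument.

The four probabilities sum to less than $1/32$. The same holds for the four events obtained by exchanging $(x,\eta)$ and $(x',\eta')$. On the other hand, by (8) and independence, $\chi(x,z)=\chi(x',z')=1$ with probability at least $1/16$.

There is therefore an outcome for which both indicators equal one and none of the eight bad events occurs. For this outcome, (6) yields
$$|f(x)-f(x')|\le|f(x)-f(z)|+F(z,\zeta)+F(z',-\zeta)+|f(z')-f(x')|\le g(x)+g(x').$$
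This proves (1). Lemma 1 and (7) now give $K_t(f)\le145\|g\|^2$. By (11), the lemma holds with $C_1=145\cdot8\cdot10^4e^{11}$. ∎

It remains to integrate over the scales.

*Proof of Theorem 1.* Both quadratic forms are continuous on $L^2(\mu)$, so we may assume that $f$ is bounded and Lipschitz.

Let $p(t)=\mathbb P(T>t)$. Since $T$ has no atoms, $p(T)$ is uniform on $(0,1)$. By Lemma 2, $q(T\wedge t_*)\ge q(T)\ge p(T)$. Lemma 4 and the monotonicity of $Q$ give
$$\mathbb E\,K_{T\wedge t_*}(f)\le C_1\int_0^1Q(\epsilon y)\,dy\le\frac{2C_1}\epsilon\,\mathcal E(f).$$
This proves the comparison for $d\le3$.

For $d\ge4$, the monotonicity of $K_t(f)/t$ gives
$$K_T(f)\le K_{T\wedge t_*}(f)+K_{t_*}(f)\,\frac{(T-t_*)_+}{t_*}.$$
By Lemmas 2 and 4, and because $\delta Q(\delta)\le\int_0^1Q$, the last term has expectation at most
$$4C_1\,q(t_*)\,Q(\epsilon q(t_*))\le\frac{8C_1}\epsilon\,\mathcal E(f).$$
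The comparison thus holds in all dimensions with $c=\epsilon/(10C_1)$.

Finally, under (P) the spectrum of $-\mathcal L$ on centered functions lies in $[m,\infty)$. The bound on the gap follows because $\Phi$ is increasing. ∎

## 4 Random pursuit

Random pursuit draws $v\sim\mathrm{Unif}(\mathbb S^{d-1})$ and moves from $x$ to a minimizer of $U$ on $x+\mathbb Rv$. The new objective value is
$$Y(x,v)=\inf_{\theta\in\mathbb R}U(x+\theta v).$$
For an invertible matrix $A$ and $U(y)=\frac12|A^Ty-A^{-1}b|^2$, the images of the iterates under $A^T$ are the coordinate-free Kaczmarz iterates of [4] for the system $Ax=b$.

The role of the resolvent is now played by the Moreau envelope
$$U_t(x)=\min_y\Big\{U(y)+\frac{|y-x|^2}{2t}\Big\}.$$

**Theorem 3.** *Let $U$ satisfy (H) and $\inf U=0$. For every $x\in\mathbb R^d$ and $t>0$,*
$$\mathbb P\big(Y(x,v)\le U_t(x)\big)\ge\mathbb P(T\ge t).\tag{12}$$
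*Consequently, $Y(x,v)$ is stochastically dominated by $U_T(x)$. If $U$ is also differentiable and satisfies the Polyak–Łojasiewicz inequality $|\nabla U|^2\ge2mU$, then*
$$\mathbb E\,Y(x,v)\le\big(1-\Phi(m)\big)\,U(x).\tag{13}$$
*For $0<m\le L_d$, equality holds in (13) for $U(x)=\frac12\big(\sum_{i<d}L_ix_i^2+mx_d^2\big)$ and $x\in\mathbb Re_d$.*

When the line minima are attained, iteration gives $\mathbb E\,U(x_n)\le(1-\Phi(m))^nU(x_0)$. In the plane, the rate is $1/(1+\sqrt\kappa)$, compared with $1/(2\kappa)$ in [13]. For a quadratic with Hessian $\mathcal C^{-1}$, the least expected relative decrease is $2\rho$. The theorem therefore also proves the identity $2\rho=\Phi(m)$ stated in the introduction.

*Proof.* Fix $x$ and $t$. Let $x+a$ minimize $G(y)=U(y)+|y-x|^2/(2t)$, and put $J=I+tB$. By (H), the function
$$\xi\mapsto G(x+a+\xi)-\frac{\xi\cdot J\xi}{2t}$$
is concave. Any supergradient at $\xi=0$ must vanish, since $x+a$ minimizes $G$. Thus $G(x+a+\xi)\le U_t(x)+\xi\cdot J\xi/(2t)$. Taking $\xi=\theta v-a$ gives
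$$2t\big(U(x+\theta v)-U_t(x)\big)\le t\theta^2\,v\cdot Bv-2\theta\,v\cdot Ja+a\cdot Ja.$$

If $a=0$, then $Y(x,v)\le U_t(x)$ for all $v$. Otherwise, minimizing over $\theta$ shows that $Y(x,v)\le U_t(x)$ whenever $v\cdot Mv\le0$, where
$$M=tB-\frac{Ja\otimes Ja}{a\cdot Ja}.$$
Now $Ma=-a$ and $M\preceq tB$. So $-1$ is an eigenvalue of $M$, and by the min-max principle the remaining eigenvalues, in decreasing order, are at most $tL_1,\dots,tL_{d-1}$. By the rotational invariance of $v$,
$$\mathbb P(v\cdot Mv\le0)\ge\mathbb P\Big(t\sum_{i<d}L_iv_i^2\le v_d^2\Big)=\mathbb P(T\ge t).$$
This proves (12). Since $t\mapsto U_t(x)$ is nonincreasing, the stochastic domination follows.

For (13), we use the known envelope bound $U_t(x)\le U(x)/(1+mt)$, see for example [16], and recall its proof. The function $\varphi(t)=U_t(x)$ is concave in $1/t$, and hence continuous. Since $\nabla U(x+a)=-a/t$, the Polyak–Łojasiewicz inequality gives
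$$\varphi(t)\le\frac{|a|^2}{2t^2}\Big(\frac1m+t\Big).$$
Using $x+a$ as a competitor at later times, the upper right derivative of $\varphi$ is at most
$$-\frac{|a|^2}{2t^2}\le-\frac{m\,\varphi(t)}{1+mt}.$$
Hence $(1+mt)\varphi(t)$ is nonincreasing. As $\varphi\le U(x)$, letting the initial time tend to zero gives the envelope bound. Therefore
$$\mathbb E\,Y(x,v)\le\mathbb E\,U_T(x)\le U(x)\,\mathbb E\frac1{1+mT}=\big(1-\Phi(m)\big)U(x).$$
For the stated quadratic and $x\in\mathbb Re_d$, direct minimization gives $Y(x,v)=U(x)/(1+mT)$, so equality holds. ∎
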